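# Optimal Rates for Verifier-Free Self-Play: Squaring the G-Zero Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

G-Zero trains a Generator by DPO on preference pairs that a Proposer creates with hints. Its guarantee states that some iterate has suboptimality $\widetilde O(\varepsilon+\sqrt{\eta_\delta})$ after $\widetilde O(d^2/\varepsilon^2)$ retained pairs, where $\eta_\delta$ measures pseudo-label noise. We improve this in two ways. For the unchanged algorithm, we show that the noise condition itself controls the estimation error and the effective dimension. This gives a bound that stays finite as $d\to\infty$, and the original guarantee from $\widetilde O(d/\varepsilon^2)$ pairs. We then let the Generator present a bounded KL perturbation of itself in every second round. If the Proposer meets the same coverage condition in those rounds, the bound is squared: the **last** iterate has suboptimality $\widetilde O(\varepsilon+\eta_\delta)$ after $\widetilde O(d/\varepsilon)$ pairs. Outside a regime of very small noise, a lower bound matches both rates, and the trade-off between them, up to logarithmic factors.

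## 1 Introduction

Self-play without a verifier must learn from comparisons that nobody checks. In G-Zero, due to Huang et al. [1], a Proposer writes a question and a hint, and the Generator answers with and without the hint. A filter keeps some of the resulting pairs, and DPO [2] is run with the assisted answer declared the winner. The main theorem of [1] shows that this loop produces a good policy, provided the retained pairs cover the Generator's current error and the wrong labels have a small self-normalized score.

That theorem needs at least $d$ rounds, does not say which iterate is good, and has rate $1/\varepsilon^2$. KL-regularized problems often admit the rate $1/\varepsilon$ [4–7], but the known arguments need the learner's own samples to receive real feedback. Here the Proposer and the filter decide which pairs survive. *What is the best rate that a Generator can obtain from such a Proposer?*

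The answer depends on what the Generator shows to the Proposer. Coverage is owed only for the current error, so the data may become less informative as the Generator improves. We prove that this forces the slow rate, and that a deliberate perturbation, which we call a **probe**, removes it.

Write $C$ for the coverage constant and $\kappa$ for the minimum Bradley–Terry curvature. Up to logarithms, the guarantees compare as follows.

| Result | Retained pairs | Suboptimality | Iterate |
|---|---|---|---|
| [1, Theorem 1] | $Cd^2/(\kappa^2\varepsilon^2)$ | $\varepsilon+\sqrt{\eta_\delta}/\kappa$ | one exists |
| Same algorithm, this paper | $Cd/(\kappa\varepsilon^2)$ | $\varepsilon+\sqrt{\eta_\delta}/\kappa$ | chosen from the data |
| With probes | $Cd/(\kappa\varepsilon)$ | $\varepsilon+\eta_\delta/\kappa^2$ | last |

The paper makes three contributions.

- **A Dimension-Free Guarantee for G-Zero.** The clean labels are never observed. We use this to remove $d$ from the confidence radius and to bound the number of explored directions in terms of the noise level.
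- **A Fast Last-Iterate Rate.** Probes square the bound without changing the DPO update. They require no knowledge of the target prompts, $C$ or $\eta_\delta$.
- **Matching Lower Bounds.** The dependence on dimension, rounds, noise, coverage, curvature and probe size is optimal up to logarithms. Without probes, the last iterate can have constant error.

## 2 Preliminaries: The Idealized G-Zero Loop

**Objective.** We use the model of [1, Appendix D], with countable prompt and response spaces. The reward is $\phi(q,a)^\top\theta^\star$, where $\theta^\star\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$. For a target prompt distribution $Q$, set
$$J(\pi)=\mathbb E_{q\sim Q}\big[\bar\phi(q,\pi)^\top\theta^\star-\mathrm{KL}(\pi(\cdot|q)\,\|\,\pi_{\rm ref}(\cdot|q))\big],\qquad \bar\phi(q,\pi)=\mathbb E_{a\sim\pi(\cdot|q)}\phi(q,a).$$
Let $\pi_\theta\propto\pi_{\rm ref}\exp(\phi^\top\theta)$. The maximizer of $J$ is $\pi^\star=\pi_{\theta^\star}$, and we write $\mathrm{Gap}(\pi)=J(\pi^\star)-J(\pi)$.

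**Retained pairs.** In round $t\le T$ the learner deploys a policy $\pi_t$. The Proposer draws a question and a hint. The unassisted response is $a^-\sim\pi_t(\cdot|q)$, and the law of the assisted response $a^+$ is unrestricted. A filter with positive acceptance probability supplies $m$ conditionally i.i.d. tuples, with pairwise features $w_{t,i}=\phi(q,a^+)-\phi(q,a^-)$. Every pseudo-label is $\widetilde Y_{t,i}=+1$. Define
$$\Sigma_t=\lambda I+\frac1m\sum_{s<t}\sum_{i=1}^m w_{s,i}w_{s,i}^\top,\qquad \widehat\Psi_t^2=\frac1m\sum_{i=1}^m\|w_{t,i}\|_{\Sigma_t^{-1}}^2,\qquad v_t(q)=\bar\phi(q,\pi^\star)-\bar\phi(q,\pi_t).$$

**Cumulative DPO.** Let $\sigma$ be the logistic function, $\ell=-\log\sigma$ and $\kappa=\sigma(B)\sigma(-B)$. The estimate $\widehat\theta_t$ minimizes over $\Theta$ the loss
$$\widehat{\mathcal L}_t(\theta)=\frac1m\sum_{s<t}\sum_{i=1}^m\ell(\widetilde Y_{s,i}\theta^\top w_{s,i})+\frac{\kappa\lambda}2\|\theta\|_2^2.$$
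Write $\widehat\pi_t=\pi_{\widehat\theta_t}$. G-Zero deploys $\pi_t=\widehat\pi_t$ in every round. The notation $\widetilde O$ hides logarithmic factors, including $B\le\log(1/\kappa)$.

## 3 The Probed G-Zero Framework

### 3.1 What the Noise Certificate Contains

The noise level $\eta_\delta$ bounds the squared norm of a sum over the pairs whose clean label disagrees with the pseudo-label. No part of G-Zero reads the clean labels, so we may condition on the whole run and draw them afterwards. The estimate $\widehat\theta_t$ is then a fixed vector, and no uniform bound over $\Theta$ is needed. Moreover, the variance of the sum grows with the number of explored directions. A small $\eta_\delta$ therefore limits that number as well.

### 3.2 Probing the Proposer

Fix a budget $\tau\in(0,1]$ and an even horizon $T$. For $t=1,3,\dots,T-1$, **probed G-Zero** takes two steps.

1. Deploy $\pi_t=\widehat\pi_t$ and collect a batch.
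2. For each prompt $q$, let
$$W_t(q)=\sup\big\{\|\bar\phi(q,\nu)-\bar\phi(q,\widehat\pi_t)\|_{\Sigma_{t+1}^{-1}}:\ \mathrm{KL}(\nu\,\|\,\widehat\pi_t(\cdot|q))\le\tau\big\}.$$
Deploy as $\pi_{t+1}(\cdot|q)$ any feasible $\nu$ that attains at least $W_t(q)/2$, and collect a batch.

A probe is computed only on prompts that the Proposer asks. Mixing a near-maximizer with $\widehat\pi_t$ gives a probe with the same support as $\pi_{\rm ref}$. The returned policy is always an ordinary DPO iterate.

### 3.3 Theoretical Analysis

**Theorem 1 (Informal).** *Assume coverage with constant $C$ and noise level $\eta_\delta$. Take $\lambda=1/(\kappa mB^2)$ and let $d'=\min\{d,(1+m\eta_\delta)/\kappa\}$. After $T=\widetilde\Omega(d')$ rounds, with high probability, an identifiable iterate of G-Zero has gap $O(\sqrt{\mathcal E})$, where*
$$\mathcal E=\widetilde O\left(\frac{Cd'}{T}\Big(\frac{\eta_\delta}{\kappa^2}+\frac1{\kappa m}\Big)\right).$$
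*Probed G-Zero attains $O(\min\{\sqrt{\mathcal E},\mathcal E/\tau\})$. For $\tau=1$, its last iterate attains $\widetilde O(\mathcal E)$.*

**Theorem 2 (Informal).** *Suppose $m\eta_\delta$ is at least logarithmic and $\mathcal E\le1$. Every learner whose deployed policies stay within KL distance $\tau\in[0,\infty]$ of the Gibbs class has worst-case gap $\widetilde\Omega(\min\{\sqrt{\mathcal E},\mathcal E/(\tau\wedge1)\})$.*

Thus G-Zero is optimal among learners that stay in the Gibbs class, and probed G-Zero with $\tau=1$ is optimal without that restriction. Appendices A and B give the formal statements and proofs.

## 4 Analysis

**Where the Factor $d$ Goes.** The level $\eta_\delta$ is a property of the run and cannot be chosen freely. By Lemma 5, a run that explores all $d$ directions has $m\eta_\delta\gtrsim\kappa d$, up to an additive logarithm. The bound of [1] thus pays for sampling noise twice. When $m\eta_\delta=\widetilde O(\kappa d)$ and $N=mT$, the three rows of the table have total error of order
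$$\sqrt{\frac{Cd^2}{\kappa^2N}},\qquad \sqrt{\frac{Cd^2}{\kappa N}},\qquad \frac{Cd^2}{\kappa N}.$$

**The Price of Probing.** The fast rate needs the coverage inequality at policies that G-Zero never deploys. This is natural for a Proposer that is retrained against the current Generator, but it is a real requirement. Theorem 2 with $\tau=0$ shows that coverage at Gibbs policies alone cannot give the fast rate. If coverage fails in the probe rounds, the $O(\sqrt{\mathcal E})$ guarantee still holds.

**The Last Iterate Without Probes.** Some selection of the iterate is necessary in the original algorithm.

**Proposition 3.** *For all $m,T\ge1$ and $\lambda=\eta_\delta\in(0,1/2]$, there is an instance with $d=B=C=1$ that satisfies the assumptions of Appendix A and on which G-Zero has $\mathrm{Gap}(\widehat\pi_{T+1})\ge1/18$.*

## 5 Related Work

### 5.1 Self-Play and KL-Regularized Preference Learning

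The closest result is [1, Theorem 1], from which we take the model, the noise condition and the coverage condition. Xiong et al. [3] gave an earlier analysis of batched iterative preference learning through confidence bounds and elliptical potentials.

Fast rates from the curvature of the KL objective were established by Zhao et al. [4, 5]. Wu et al. [6] and Wang et al. [7] obtain them for greedy sampling, and Kim et al. [8] analyze on-policy DPO. These results use unfiltered samples with real feedback. Theorem 2 shows that the fast rate of greedy sampling does not extend to the G-Zero assumptions. Work on corrupted preferences [9, 10] measures noise by a corrupted fraction and uses other coverage conditions.

### 5.2 Confidence Bounds and Forced Exploration

Lemma 4 applies the split likelihood-ratio idea of Wasserman et al. [11], with the unobserved labels serving as held-out data. Its extension to observed labels is a standard likelihood-ratio argument, and the resulting dependence on $\kappa$ is known for logistic models [12]. Lemma 5 uses the elliptical potential [13] and the comparison of log-determinants with effective dimension [14]. Lemma 7 is a single-radius form of the duality between mean shifts and exponential moments [15].

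Perturbing a greedy rule to keep its data informative is an old idea, used for example in dynamic pricing [16]. In our setting the learner cannot choose its data, so the perturbation acts through the Proposer.

## 6 Conclusion

Because G-Zero never sees clean labels, its noise certificate controls both estimation and exploration. The remaining square root reflects a Proposer that may teach less as the Generator improves. Probes of constant KL size remove the square root and give a last-iterate guarantee with the optimal rate.

## A Proof of Theorem 1

**Assumption 1 (Bounded linear model).** $\theta^\star\in\Theta$, and $\|\phi(q,a)\|_2\le1/2$ for all $q,a$.

**Assumption 2 (Latent Bradley–Terry labels).** Given the entire run, the clean labels $Y^\star_{t,i}\in\{\pm1\}$ are independent, with $\Pr(Y^\star_{t,i}=+1)=\sigma(\theta^{\star\top}w_{t,i})$.

The conditioning is left implicit in [1]. The form above holds when each clean label is drawn with fresh randomness and no part of the loop reads it, as in G-Zero. Part (d) below removes this requirement.

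**Assumption 3 (Certified score noise).** Let
$$S_t=\frac1m\sum_{s<t}\sum_{i=1}^m\mathbf 1\{\widetilde Y_{s,i}\ne Y^\star_{s,i}\}Y^\star_{s,i}w_{s,i}.$$
With probability at least $1-\zeta_\delta$, we have $\|S_t\|_{\Sigma_t^{-1}}\le\sqrt{\eta_\delta}$ for all $t\le T+1$.

**Assumption 4 (Coverage).** In every round, $\mathbb E_{q\sim Q}\|v_t(q)\|_{\Sigma_t^{-1}}^2\le C\widehat\Psi_t^2$, where $C\ge1$.

The coverage assumption of [1] requires $\|dQ/d\rho_t\|_\infty\le C_Q$ and $\widehat\Psi_t^2\ge\alpha_{\rm S}^2\mathbb E_{\rho_t}\|v_t\|^2_{\Sigma_t^{-1}}$, where $\rho_t$ is the retained prompt law. It implies Assumption 4 with $C=C_Q/\alpha_{\rm S}^2$.

Fix $\zeta\in(0,1)$. Put $L=\log(4/\zeta)$, $D_T=d\log(1+T/(\lambda d))$, and
$$\bar r=\frac{2\sqrt{\eta_\delta}}\kappa+\sqrt{\frac{2L}{\kappa m}+\lambda B^2},\qquad \Gamma=\min\Big\{D_T,\ \frac{2m\eta_\delta+50L}{\kappa}\big(1+\log(1+T/\lambda)\big)\Big\},\qquad \mathcal E=\frac{C\bar r^2\Gamma}{T}.$$

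**Theorem 1.** *Under Assumptions 1–4, each of the following holds with probability at least $1-\zeta-\zeta_\delta$.*

*(a) Run G-Zero with $T\ge\Gamma$, and let $\hat t$ minimize $\widehat\Psi_t$. Then $\mathrm{Gap}(\widehat\pi_{\hat t})\le\sqrt{2\mathcal E}$.*

*(b) Run probed G-Zero with $T\ge2\Gamma$, and let $\hat t$ be an odd index minimizing $\widehat\Psi_t^2+\widehat\Psi_{t+1}^2$. Then*
$$\mathrm{Gap}(\widehat\pi_{\hat t})\le\min\{2\sqrt{\mathcal E},\ 388\,\mathcal E/\tau\}.$$
*The first bound uses Assumption 4 only in odd rounds.*

*(c) In the setting of (b), $\mathrm{Gap}(\widehat\pi_{T+1})\le2500(1+B)\,\mathcal E/\tau^2$.*

*(d) Suppose instead that pseudo-labels are arbitrary signs, that the loop may read past clean labels, and that each clean label is Bradley–Terry given its pair and the past. Then (a)–(c) hold with $\Gamma=D_T$ and $L=1+d\log(1+2BmT)+\log(1/\zeta)$.*

For comparison, the bound of [1] is $2r\sqrt{CD_T/T}$ for $T\ge D_T$, where
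$$r=\frac2\kappa\Big(\sqrt{2(D_T+\log(T/\zeta))/m}+\sqrt{\eta_\delta}\Big)+2\sqrt\lambda B.$$
Since $\Gamma\le D_T$, and $\bar r\le r$ for $T\ge2$, part (a) implies that bound.

To obtain the table, take $\lambda=1/(\kappa mB^2)$ and $T=\widetilde\Theta(Cd)$ with $T\ge2CD_T$. Then $\mathcal E\le\bar r^2=\widetilde O(\eta_\delta/\kappa^2+1/(\kappa m))$. Choose $m=\widetilde\Theta(1/(\kappa\varepsilon^2))$ in (a), or $\tau=1$ and $m=\widetilde\Theta(1/(\kappa\varepsilon))$ in (c). In the setting of (d), the sample counts become $\widetilde O(Cd^2/(\kappa\varepsilon^2))$ and $\widetilde O(Cd^2/(\kappa\varepsilon))$, which still improve on [1].

The proof has four steps. We first bound the estimation error, and then the total exposure. Next we express the gap as a log-moment generating function. Finally, we bound that function by the width of a probe.

We use Talagrand's convex concentration inequality [17, Theorem 7.12]. Let $f$ be a convex, 1-Lipschitz function of independent variables taking values in an interval of length $b$, and let $M$ be its median. Then, for $x>0$,
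$$\max\{\Pr(f>M+x),\ \Pr(f<M-x)\}\le2\exp(-x^2/(4b^2)).\tag{1}$$

**Lemma 4 (Dimension-free DPO confidence).** *On the event of Assumption 3, outside an event of probability $\zeta/2$, we have $\|\widehat\theta_t-\theta^\star\|_{\Sigma_t}\le\bar r$ for all $t\le T+1$.*

*Proof.* Let $x_t=\|\widehat\theta_t-\theta^\star\|_{\Sigma_t}$ and
$$\Lambda_t(\theta)=\sum_{s<t}\sum_{i=1}^m\log\frac{\sigma(Y^\star_{s,i}\theta^\top w_{s,i})}{\sigma(Y^\star_{s,i}\theta^{\star\top}w_{s,i})}.$$
Since $\ell(-u)=\ell(u)+u$, replacing clean labels by pseudo-labels adds exactly $\theta^\top S_t$ to the loss. The Hessian of $\widehat{\mathcal L}_t$ dominates $\kappa\Sigma_t$ on the convex set $\Theta$, over which $\widehat\theta_t$ is the minimizer. Hence
$$\frac\kappa2x_t^2\le\widehat{\mathcal L}_t(\theta^\star)-\widehat{\mathcal L}_t(\widehat\theta_t)\le\frac{\Lambda_t(\widehat\theta_t)}m+\sqrt{\eta_\delta}\,x_t+\frac{\kappa\lambda B^2}2.\tag{2}$$

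Let $t'$ be the first index maximizing $x_t$. The run determines both $t'$ and $\widehat\theta_{t'}$. By Assumption 2, the likelihood ratio $\exp\Lambda_{t'}(\widehat\theta_{t'})$ has mean one given the run. Markov's inequality gives $\Lambda_{t'}(\widehat\theta_{t'})\le L$ except with probability $\zeta/4$. Substitute this in (2), and use that $x^2\le ax+b$ implies $x\le a+\sqrt b$. ∎

**Lemma 5 (The certificate bounds the potential).** *On the event of Assumption 3, outside an event of probability $\zeta/2$, we have $\sum_{t\le T}\log(1+\widehat\Psi_t^2)\le\Gamma$.*

*Proof.* Let $\mu_1,\dots,\mu_d\ge0$ be the eigenvalues of $\Sigma_{T+1}-\lambda I$. Their sum is at most $T$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, telescoping gives
$$\sum_{t\le T}\log(1+\widehat\Psi_t^2)\le\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}=\sum_j\log(1+\mu_j/\lambda).\tag{3}$$
By concavity the right side is at most $D_T$. Since $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$, it is also at most $d_{\rm eff}(1+\log(1+T/\lambda))$, where $d_{\rm eff}=\sum_j\mu_j/(\lambda+\mu_j)$.

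To bound $d_{\rm eff}$, condition on the run and index all retained pairs by $n$. Put $\xi_n=(m\Sigma_{T+1})^{-1/2}w_n$ and $Z_n=\mathbf 1\{Y_n^\star=-1\}$. Then $\sum_n\xi_n\xi_n^\top\preceq I$ and $\sum_n\|\xi_n\|_2^2=d_{\rm eff}$. The function
$$f=\Big\|\sum_nZ_n\xi_n\Big\|_2=\sqrt m\,\|S_{T+1}\|_{\Sigma_{T+1}^{-1}}$$
is therefore convex and 1-Lipschitz in $(Z_n)$. The $Z_n$ are independent with variance at least $\kappa$, so $\mathbb Ef^2\ge\kappa d_{\rm eff}$.

Integrating the upper tail in (1) gives $\mathbb E(f-M)_+^2\le8$, and hence $\sqrt{\mathbb Ef^2}\le M+\sqrt8$. The lower tail gives $M\le f+2\sqrt L$ except with probability $\zeta/2$. As $L>1$, on the event of Assumption 3 we obtain $\sqrt{\kappa d_{\rm eff}}\le\sqrt{m\eta_\delta}+5\sqrt L$. Thus $d_{\rm eff}\le(2m\eta_\delta+50L)/\kappa$. ∎

For a round $t$ with $\pi_t=\widehat\pi_t$, define
$$\psi_q(y)=\log\mathbb E_{a\sim\widehat\pi_t(\cdot|q)}\exp\big(y^\top(\phi(q,a)-\bar\phi(q,\widehat\pi_t))\big).$$
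Jensen's inequality gives $\psi_q\ge0$. Write $\mathrm{KL}_q$ for the divergence between two policies at prompt $q$.

**Lemma 6 (Gap identities).** *For every policy $\pi$, $\mathrm{Gap}(\pi)=\mathbb E_Q\mathrm{KL}_q(\pi\|\pi^\star)$. If $\pi_t=\widehat\pi_t$ and $y=\theta^\star-\widehat\theta_t$, then*
$$\mathrm{KL}_q(\widehat\pi_t\|\pi^\star)=\psi_q(y)\le y^\top v_t(q).\tag{4}$$
*For every $\theta\in\Theta$,*
$$\mathrm{KL}_q(\pi_\theta\|\pi^\star)\le\min\big\{2B,\ \psi_q(y)+\psi_q(y+2(\theta-\theta^\star))\big\}.\tag{5}$$

*Proof.* The first claim follows by substituting the formula for $\pi^\star$ in $J$. Next,
$$\log(\pi^\star/\widehat\pi_t)=y^\top(\phi-\bar\phi(q,\widehat\pi_t))-\psi_q(y).$$
Taking the mean under $\widehat\pi_t$ gives the equality in (4). The mean under $\pi^\star$ is nonnegative, which gives the inequality.

The function $\log(\pi_\theta/\pi^\star)$ has oscillation at most $2B$ and is nonpositive somewhere, so it is at most $2B$. Finally, Jensen's inequality gives
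$$\mathrm{KL}_q(\pi_\theta\|\pi^\star)\le\log\mathbb E_{\pi_\theta}\frac{\pi_\theta}{\pi^\star}=\psi_q(y)+\psi_q(y+2(\theta-\theta^\star))-2\psi_q(\theta-\widehat\theta_t),$$
and the last term may be dropped. ∎

**Lemma 7 (A probe controls exponential moments).** *Let $t$ be odd and $0<\tau\le1$. If $\|y\|_{\Sigma_{t+1}}W_t(q)\le h\le\tau$, then $\psi_q(y)\le4h^2/\tau$.*

*Proof.* By taking a limit, we may assume $h>0$. Let $\mu=\widehat\pi_t(\cdot|q)$ and $X=y^\top(\phi-\bar\phi(q,\mu))$, so that $\mathbb E_\mu X=0$. Consider any $\nu$ with $K=\mathrm{KL}(\nu\|\mu)<\infty$.

If $K\le\tau$, then $|\mathbb E_\nu X|\le h$ by Cauchy–Schwarz. If $K>\tau$, the mixture $(1-\tau/K)\mu+(\tau/K)\nu$ has divergence at most $\tau$ from $\mu$, so $|\mathbb E_\nu X|\le hK/\tau$. With $s=\tau/h\ge1$, both cases give $s|\mathbb E_\nu X|-K\le\tau$. The variational formula $\log\mathbb E_\mu e^F=\sup_\nu\{\mathbb E_\nu F-\mathrm{KL}(\nu\|\mu)\}$ now yields $\mathbb E_\mu e^{\pm sX}\le e^\tau$.

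Comparing power series gives $\cosh x-1\le s^{-2}(\cosh sx-1)$. Also $\mathbb E_\mu e^{-X}\ge1$. Therefore
$$\psi_q(y)\le\mathbb E_\mu e^X-1\le2\,\mathbb E_\mu(\cosh X-1)\le\frac{2(e^\tau-1)}{s^2}\le\frac{4h^2}\tau.\qquad∎$$

*Proof of Theorem 1.* Work on the events of Lemmas 4 and 5. Write $t=\hat t$ and $y=\theta^\star-\widehat\theta_t$. By (4), Cauchy–Schwarz and Assumption 4,
$$\mathrm{Gap}(\widehat\pi_t)\le\bar r\sqrt C\,\widehat\Psi_t.\tag{6}$$

**(a)** Lemma 5 gives $\widehat\Psi_t^2\le e^{\Gamma/T}-1\le2\Gamma/T$. Apply (6).

**(b)** Since $\log(1+a+b)\le\log(1+a)+\log(1+b)$ for $a,b\ge0$, Lemma 5 gives
$$\widehat\Psi_t^2+\widehat\Psi_{t+1}^2\le e^{2\Gamma/T}-1\le4\Gamma/T\le2.$$
Together with (6), this proves the first bound. It also gives $\Sigma_{t+1}\preceq(1+\widehat\Psi_t^2)\Sigma_t\preceq3\Sigma_t$, so $\|y\|_{\Sigma_{t+1}}\le\sqrt3\,\bar r$.

The probe shifts the mean feature by $v_t(q)-v_{t+1}(q)$. Using $\Sigma_{t+1}^{-1}\preceq\Sigma_t^{-1}$ and coverage in both rounds,
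$$\mathbb E_QW_t^2\le4\,\mathbb E_Q\|v_t-v_{t+1}\|^2_{\Sigma_{t+1}^{-1}}\le8C(\widehat\Psi_t^2+\widehat\Psi_{t+1}^2)\le\frac{32C\Gamma}T.\tag{7}$$

Fix $q$, and put $g=\psi_q(y)$ and $h=\sqrt3\,\bar rW_t(q)$. At least one of three cases applies.

- If $h\le\tau$, Lemma 7 gives $g\le4h^2/\tau$.
- If $h>\tau$ and $g\le\tau$, then $g\le h^2/\tau$.
- If $g>\tau$, then (4) gives $g\le g^2/\tau\le\bar r^2\|v_t(q)\|_{\Sigma_t^{-1}}^2/\tau$.

In every case,
$$g\le\frac{\bar r^2}\tau\big(12W_t(q)^2+\|v_t(q)\|^2_{\Sigma_t^{-1}}\big).$$
Averaging over $Q$ gives $\mathrm{Gap}(\widehat\pi_t)\le(12\cdot32+4)\mathcal E/\tau=388\,\mathcal E/\tau$.

**(c)** Since $\Sigma_{t+1}\preceq\Sigma_{T+1}$, we have $\|y+2(\widehat\theta_{T+1}-\theta^\star)\|_{\Sigma_{t+1}}\le4\bar r$. If $4\bar rW_t(q)\le\tau$, then (5) and Lemma 7 give
$$\mathrm{KL}_q(\widehat\pi_{T+1}\|\pi^\star)\le4(3+16)\,\bar r^2W_t(q)^2/\tau.$$
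Otherwise, (5) bounds this divergence by $2B\le32B\bar r^2W_t(q)^2/\tau^2$. By (7), the gap is at most $32(76+32B)\mathcal E/\tau^2\le2500(1+B)\mathcal E/\tau^2$.

**(d)** Inequalities (2) and (3) remain valid, and (3) gives the potential bound $D_T$. Take a $1/(mT)$-net $\mathcal N$ of $\Theta$ with $|\mathcal N|\le(1+2BmT)^d$. For each net point, the likelihood ratio is a nonnegative martingale of mean one. Ville's inequality and a union bound give, with probability $1-\zeta$, that $\Lambda_t\le\log(|\mathcal N|/\zeta)$ on $\mathcal N$ for all $t$. Each $\Lambda_t$ is $mT$-Lipschitz, so $\Lambda_t(\widehat\theta_t)\le L$ for the new value of $L$. The conclusions of Lemmas 4 and 5 thus hold with the new constants, and the rest of the proof is unchanged. ∎

**A closed-form probe.** For bounded $B$, one eigenvector per prompt suffices for the rate in (b). Choose $z$ maximizing $s^2=\mathrm{Var}_{\widehat\pi_t}(z^\top\phi)$ subject to $\|z\|_{\Sigma_{t+1}}=1$. Let $U=z^\top(\phi-\bar\phi(q,\widehat\pi_t))$, with the sign of $z$ chosen so that $\mathbb EU_+^2\ge s^2/2$. Deploy
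$$\nu=\widehat\pi_t\cdot\big(1+\sqrt\tau\,(U_+-\mathbb EU_+)/s\big),$$
or $\nu=\widehat\pi_t$ if $s=0$. This is a distribution because $\mathbb EU_+\le s/2$. Its $\chi^2$ divergence from $\widehat\pi_t$, and hence its KL divergence, is at most $\tau$.

We have $\mathbb E_\nu U\ge\sqrt\tau s/2$, so $s^2\le4\|v_t-v_{t+1}\|^2_{\Sigma_{t+1}^{-1}}/\tau$. At the selected round, the inequality $e^x\le1+x+e^{2B}x^2/2$ for $|x|\le2B$ gives $\psi_q(y)\le\frac32e^{2B}\bar r^2s^2$. The last two inequalities of (7) then give $\mathrm{Gap}(\widehat\pi_{\hat t})\le48e^{2B}\mathcal E/\tau$.

## B Proofs of Theorem 2 and Proposition 3

Call a learner **$\tau$-local** if every policy it deploys has full support and satisfies $\sup_q\mathrm{KL}_q(\pi_t\|\pi_\theta)\le\tau$ for some $\theta\in\Theta$. The learner may be randomized, may know everything about the instance except $\theta^\star$, and may output any policy. When $\pi_{\rm ref}$ has full support, G-Zero is $0$-local and probed G-Zero with full-support probes is $\tau$-local.

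**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $d\ge2$, $B\ge2$, $C\ge16$, $\lambda>0$, $m,T\ge1$, $\tau\in[0,\infty]$ and $\zeta_\delta\in(0,1)$. Suppose $m\eta_\delta\ge1296\log(4T/\zeta_\delta)$, and set*
$$d_\delta=\min\{d,\ m\eta_\delta/\kappa\},\qquad \mathcal E_0=\frac{Cd_\delta\eta_\delta}{\kappa^2T}.$$
*There are two single-prompt instances on which Assumptions 1–4 hold for every $\tau$-local learner. For each such learner, on one of the two instances, the output $\pi$ satisfies*
$$\mathrm{Gap}(\pi)\ge c_1\min\Big\{\frac1B,\ \frac{\sqrt{\mathcal E_0}}B,\ \frac{\mathcal E_0}{\tau\wedge1}\Big\}$$
*with probability at least $1/2$, where $\mathcal E_0/0=\infty$. If $T<c_1d_\delta$, the right side can be replaced by $c_1/B$.*

With one prompt, Assumption 4 is exactly the coverage assumption of [1] with $C_Q=1$ and $\alpha_{\rm S}^2=1/C$. In the stated regime, the choice $\lambda=1/(\kappa mB^2)$ gives $\mathcal E=\widetilde O(\mathcal E_0)$ and $\Gamma=\widetilde O(d_\delta)$. Hence Theorem 1(a)–(b) and its round requirement are tight up to logarithms when $\mathcal E_0\le1$, as is (c) for $\tau=1$.

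*Proof.* The Proposer spreads its comparisons over $k$ directions and makes them just large enough to satisfy coverage. The two instances differ along the least-used direction.

**Parameters.** For a small absolute constant $c\in(0,1/4]$, let
$$k=\min\Big\{d-1,\Big\lfloor\frac{m\eta_\delta}{5184\kappa}\Big\rfloor\Big\},\qquad \gamma^2=c\min\Big\{\frac1B,\frac{\sqrt{\mathcal E_0}}B,\frac{\mathcal E_0}{\tau\wedge1}\Big\},$$
$$\omega=\min\{2,\ 2B\gamma+\sqrt{2\tau}\},\qquad \beta=\frac{2\gamma\omega}{\sqrt C},\qquad b=1-\frac1B.$$
Since $\kappa\le1/4$, we have $k\ge1$ and $k\ge d_\delta/10368$. Also $0<\beta\le\gamma\le1/(2\sqrt B)$. From $\omega^2\le8B^2\gamma^2+4(\tau\wedge1)$ we get $\beta^2\le24c\,\mathcal E_0/C$. Fix $c$ small enough that
$$(81\kappa\beta)^2\,T/k\le\eta_\delta/16.\tag{8}$$

**Schedule.** Let $e_0,\dots,e_k$ be orthonormal, and let $\mathcal X=\{be_0\pm\beta e_j:1\le j\le k\}$. Starting from $\Sigma_1=\lambda I$, choose $x_t\in\mathcal X$ maximizing $\|x\|_{\Sigma_t^{-1}}$, with fixed tie-breaking, and set $\Sigma_{t+1}=\Sigma_t+x_tx_t^\top$. This schedule is deterministic. Let $j^\star$ be an index used in at most $T/k$ rounds.

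**Instances.** There are $2k+3$ responses, with features
$$\phi(o)=-\tfrac b2e_0,\qquad \phi(j,\pm)=\tfrac b2e_0\pm\beta e_j,\qquad \phi(\oplus)=\gamma e_{j^\star},\qquad \phi(\ominus)=-\gamma e_{j^\star}.$$
All have norm at most $1/2$, because $b^2/4+1/(4B)\le1/4$. Put $\theta^0=(B-1)e_0$. The two instances have $\theta^\star=\theta^\pm=\theta^0\pm e_{j^\star}\in\Theta$. Choose a full-support $\pi_{\rm ref}$ such that $\pi_{\theta^0}(\oplus)=\pi_{\theta^0}(\ominus)=1/4$.

Every $x\in\mathcal X$ has the same margin $u=\theta^{0\top}x=b(B-1)\ge B-2$. Let $a_t$ be the response of the form $(j,\pm)$ with $\phi(a_t)-\phi(o)=x_t$. The Proposer uses two hints.

- The first produces $a^+=a_t$, and the filter accepts exactly when $a^-=o$.
- The second produces $a^+=o$, and the filter accepts exactly when $a^-=a_t$.

It chooses them with probabilities proportional to $\sigma(u)/\pi_t(o)$ and $\sigma(-u)/\pi_t(a_t)$. Each retained feature is then independently $x_t$ with probability $\sigma(u)$, and $-x_t$ otherwise. So the empirical covariance follows the schedule, and $\widehat\Psi_t=\max_{x\in\mathcal X}\|x\|_{\Sigma_t^{-1}}$. The entire run has the same law in both instances. Draw the clean labels as in Assumption 2.

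**Coverage.** The vectors $\phi(o)$, $\phi(j,\pm)$ and $\beta e_{j^\star}$ lie in the convex hull of $\mathcal X\cup-\mathcal X$. For example, $\phi(j,+)=\frac34(be_0+\beta e_j)-\frac14(be_0-\beta e_j)$. Their $\Sigma_t^{-1}$-norms are therefore at most $\widehat\Psi_t$.

Let $\chi(\pi)=\pi(\oplus)-\pi(\ominus)$. Since $\pi_{\rm ref}(\oplus)=\pi_{\rm ref}(\ominus)$, every $\theta\in\Theta$ has $|\chi(\pi_\theta)|\le\tanh(B\gamma)\le B\gamma$. Pinsker's inequality and $\tau$-locality give $|\chi(\pi^\star)-\chi(\pi_t)|\le\omega$. Separating $\oplus,\ominus$ from the other responses,
$$\|v_t\|_{\Sigma_t^{-1}}\le\Big(2+\frac{\gamma\omega}\beta\Big)\widehat\Psi_t=\Big(2+\frac{\sqrt C}2\Big)\widehat\Psi_t\le\sqrt C\,\widehat\Psi_t.$$
Thus Assumption 4 holds surely.

**Noise.** Fix either instance and let $u_s=\theta^{\star\top}x_s$. Then $|u_s-u|=\beta$ in rounds that use $j^\star$, and $u_s=u$ otherwise. Write $\mathbf 1\{Y^\star_{s,i}=-1\}w_{s,i}=Z_{s,i}x_s$. The variables $Z_{s,i}\in\{0,\pm1\}$ are independent, with
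$$\Pr(Z_{s,i}=1)=\sigma(u)\sigma(-u_s),\qquad \Pr(Z_{s,i}=-1)=\sigma(-u)\sigma(u_s).$$
For $z\ge B-3$ we have $\sigma'(z)\le\sigma(-z)\le e^{3-B}\le81\kappa$. Hence
$$|\mathbb EZ_{s,i}|=|\sigma(u)-\sigma(u_s)|\le81\kappa|u_s-u|,\qquad \mathbb EZ_{s,i}^2\le162\kappa.$$

Fix $2\le t\le T+1$ and put $\xi_s=(m\Sigma_t)^{-1/2}x_s$. Then
$$f_t=\sqrt m\,\|S_t\|_{\Sigma_t^{-1}}=\Big\|\sum_{s<t}\sum_iZ_{s,i}\xi_s\Big\|_2.$$
The matrix $m\sum_{s<t}\xi_s\xi_s^\top$ is at most $I$ and has rank at most $k+1\le2k$. So $f_t$ is convex and 1-Lipschitz. Splitting its second moment into bias and variance, and using (8) and the choice of $k$,
$$\mathbb Ef_t^2\le(81\kappa\beta)^2\,\frac{mT}k+324\kappa k\le\frac{m\eta_\delta}8.$$
The median of $f_t$ is therefore at most $\sqrt{2\mathbb Ef_t^2}\le\sqrt{m\eta_\delta}/2$. By (1), applied on an interval of length 2,
$$\Pr(f_t>\sqrt{m\eta_\delta})\le2e^{-m\eta_\delta/64}\le\zeta_\delta/T.$$
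A union bound gives Assumption 3.

**Error.** The policy $\pi_{\theta^\pm}$ is the tilt of $\pi_{\theta^0}$ by $\exp(\pm e_{j^\star}^\top\phi)$, and the normalizer is at most $e^\gamma\le2$. Thus $\chi(\pi_{\theta^+})\ge\gamma/4$ and $\chi(\pi_{\theta^-})\le-\gamma/4$.

The output $\pi$ has the same law in both instances. One of the events $\chi(\pi)\le0$ and $\chi(\pi)\ge0$ has probability at least $1/2$. On that event, in the instance of the opposite sign, $\|\pi-\pi^\star\|_1\ge\gamma/4$. Lemma 6 and Pinsker's inequality give $\mathrm{Gap}(\pi)\ge\gamma^2/32$.

If $T<k$, the direction $j^\star$ is never used and the bias term vanishes. Then (8) is not needed, and we may take $\gamma^2=1/(4B)$. Both claims follow with $c_1=\min\{c/32,\ 1/10368\}$. ∎

*Proof of Proposition 3.* Write $\eta=\eta_\delta$. Use one prompt, $\theta^\star=0$, and a uniform reference policy on three responses with features $-\frac12$, $-\frac12+\eta$ and $\frac12$. Before round $T$, retain only pairs with $a^+=a^-$. Then $\widehat\theta_t=0$ and $v_t=0$ for all $t\le T$, so coverage holds.

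In round $T$, retain only pairs with $w=\eta$. Assumption 3 holds surely, since $\|S_{T+1}\|_{\Sigma_{T+1}^{-1}}\le\eta/\sqrt{\eta+\eta^2}\le\sqrt\eta$. On $[-1,1]$, the derivative of $\widehat{\mathcal L}_{T+1}$ is
$$\eta\big(\kappa\theta-\sigma(-\eta\theta)\big)\le\eta\big(\kappa-\sigma(-1)\big)<0.$$
So $\widehat\theta_{T+1}=1$, and the third response receives probability $e/(1+e^\eta+e)>1/2$, against $1/3$ under $\pi^\star$. Pinsker's inequality gives a gap of at least $2(1/6)^2=1/18$. ∎

## C Limitation

The results concern the idealized linear model of [1]. They count retained pairs, not proposed ones, and they do not show that Hint-$\delta$ produces coverage or low noise. The filter in the lower bound may accept rarely, which the model permits.

Theorem 2 covers latent labels with $m\eta_\delta$ at least logarithmic. We do not claim optimality for smaller noise, where the term $1/(\kappa m)$ can dominate, or in the setting of Theorem 1(d).

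The probe of Section 3.2 approximately maximizes a norm over a convex set, which may be computationally hard. The closed-form probe avoids this step but costs a factor $e^{2B}$.
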